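\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\newcommand{\deltab}{\boldsymbol{\delta}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\cst}{\mathrm{cst}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\lp}{\mathrm{lp}}

\title{Worst-case conservatism of Integral Linear Constraints for polynomially uncertain positive systems:\\ sharp dimension-free constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case conservatism of robust analysis by a parameter-independent linear copositive Lyapunov function and Integral Linear Constraints with polynomial scalings is determined. The systems considered have a fixed diagonal decay term and nonnegative couplings that are polynomial in parameters ranging over a box. Conservatism is measured by the smallest factor, valid in every state dimension $n$, such that robust stability and $L_1$- or $L_\infty$-performance with couplings inflated by that factor imply feasibility of the test. For one constant parameter entering with degree $d$, the factor is given by an explicit integral, equal to $2$ for $d=1$ and to $(3.2099\ldots)^d$ for even $d$. For an arbitrarily time-varying parameter it is $d/2+O(\sqrt d)$. The factors of different parameters multiply. For constant parameters, linear copositive Lyapunov functions of degree $o(n)$ in the parameters do not improve the factor, whereas degree $(n-1)d$ is exact for stability. For affine dependence the factor is $2$ for any number of parameters, and approximating the constant-parameter stability margin within any smaller factor is NP-hard.
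\end{abstract}

\section{Introduction}

The stability and the $L_1$- and $L_\infty$-gains of a linear positive system are characterized by linear programs whose unknown is a \emph{linear copositive Lyapunov function} $V(x)=\lambda^Tx$ \cite{Briat,Ebihara,Rantzer}. Briat \cite{Briat} extended these programs to systems with real parameters in a box, using Linear Fractional Representations (LFRs) and \emph{Integral Linear Constraints} (ILCs) with polynomial scalings. The resulting test is convex, stays convex for state-feedback design, and is also valid for time-varying parameters. He observes that it should not be expected to be necessary, because $\lambda$ does not depend on the parameters. In his numerical examples, however, it comes within two percent of the exact gain. This raises the question studied here: \emph{how far from necessary can the test be, and does the answer deteriorate with the number of states?}

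Several neighboring questions have been answered. Scaled conditions are exact for positive systems under norm-bounded structured uncertainty \cite{Colombino}, a setting in which enlarging a nonnegative perturbation can only hurt. Polynomial dependence is different, since one parameter may strengthen some couplings while it weakens others. The existence of a common linear copositive Lyapunov function is characterized in \cite{Knorn,Fornasini}. The closest quantitative result is due to Blondel and Nesterov \cite{BN}: the joint spectral radius of $m$ nonnegative matrices is within a factor $m$ of the spectral radius of their sum. This factor counts vertices. It equals $2^N$ for an affine family on an $N$-dimensional box, and a polynomial family has in general infinitely many extreme points. For quadratic Lyapunov functions, the matrix cube theorem \cite{BTN} is the model of a dimension-free guarantee, but it compares a relaxation with quadratic stability and not with robust stability itself. We are not aware of a sharp comparison between the linear test and the true robustness of a polynomial family.

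In this paper, the state matrix is written as $-D+M(\delta)$, where $D$ is a fixed positive diagonal matrix and $M(\delta)$ is nonnegative and polynomial. Suppose first that there is one parameter, of degree $d$. We show that the test succeeds as soon as the system meets the specification for all constant parameter values after $M$ and the input and output matrices have been multiplied by an explicit number $\kappa_d$. No smaller number works in all dimensions. For even $d$,
\[
\kappa_d=e^{4Gd/\pi}=(3.20991\ldots)^d,
\]
where $G$ is Catalan's constant. If the specification is required for arbitrarily time-varying parameters, the optimal factor $\nu_d$ is only $d/2+O(\sqrt d)$. With several parameters, the optimal factors are the products of the one-parameter factors.

The usual remedy for conservatism is to let the Lyapunov function depend polynomially on the parameters, see e.g. \cite{Bliman}. We prove that linear copositive functions of degree $o(n)$, where $n$ is the number of states, have the same worst-case factor $\kappa_d$ as those of degree zero. The same examples show that $\kappa_d$ is the exact margin at which stability for frozen parameters implies stability for varying ones in every dimension, however small the prescribed positive rate bound. Finally, for affine dependence on any number of constant parameters the factor is $2$, and no polynomial-time algorithm achieves a smaller one unless $\mathrm{P}=\mathrm{NP}$.

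The proofs use several known ideas. Taking geometric means of Lyapunov vectors is the mechanism of Kingman's convexity theorem \cite{Kingman}, and the use of averaging for time-varying parameters follows \cite{BN}. The number $3.20991\ldots$ is the constant of the Kneser--Borwein inequality for products of polynomials on a segment \cite{Borwein,Pritsker}. For even $d$, Lemma \ref{lem:geo} below is a reformulation of that result, and we use Pritsker's representation of the farthest-point distance \cite{Pritsker} in its proof. For odd $d$, nonnegativity restricts the zeros and the constant is different. The hardness result rests on a theorem of Chan \cite{Chan}.

\textbf{Outline:} Section \ref{sec:prel} defines the quantities to be compared. Section \ref{sec:poly} solves two extremal problems for polynomials, from which the main results are derived in Section \ref{sec:main}. Affine dependence is treated in Section \ref{sec:aff}, and Section \ref{sec:ex} contains examples.

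\textbf{Notations:} Inequalities between vectors or matrices are entrywise, $\one$ is a vector of ones, $e_l$ is the $l$th unit vector and $\rho$ is the spectral radius. The parameter box is $\deltab=[-1,1]^N$; the box $[0,1]^N$ of \cite{Briat} is obtained by an affine change of variables. We write $\|p\|=\max_{\deltab}|p|$. For a vector $\db=(d_1,\ldots,d_N)$ of positive integers, $\PP_\db$ is the cone of real polynomials that are nonnegative on $\deltab$ and have degree at most $d_i$ in $\delta_i$. When $N=1$ we write $\PP_d$. We use $\log0=-\infty$.

\section{Preliminaries}\label{sec:prel}

For $c>0$, consider the system
\begin{equation}\label{eq:sys}
\begin{array}{lcl}
\dot x(t)&=&(-D+cM(\delta))x(t)+cE(\delta)w(t),\\
z(t)&=&cC(\delta)x(t)+cF(\delta)w(t),
\end{array}
\end{equation}
where $x(t)\in\mathbb{R}^n$, $\delta\in\deltab$, $D$ is a constant diagonal matrix with positive diagonal, and the entries of $M,E,C,F$ belong to $\PP_\db$. The system of interest corresponds to $c=1$, and $c$ is the \emph{inflation factor}. Every positive system with polynomial parameter dependence can be written in this way: it suffices to take $D_{jj}$ large enough for $M_{jj}$ to be nonnegative. The guarantees below hold for every such choice of $D$.

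The $L_1$ test asks for a vector $\lambda>0$ such that, for all $\delta\in\deltab$,
\begin{equation}\label{eq:lp}
\begin{array}{rcl}
c\left(\lambda^TM(\delta)+\one^TC(\delta)\right)&<&\lambda^TD,\\
c\left(\lambda^TE(\delta)+\one^TF(\delta)\right)&<&\gamma\one^T.
\end{array}
\end{equation}
The $L_\infty$ test is (\ref{eq:lp}) with $(M,E,C,F)$ replaced by $(M^T,C^T,E^T,F^T)$.

\begin{define}
Let $\sigma\in\{1,\infty\}$.
\begin{enumerate}
\item[i)] $\gamma_\sigma^\cst(c)$ is the supremum of the $L_\sigma$-gain of (\ref{eq:sys}) over constant $\delta\in\deltab$. It is $+\infty$ if $-D+cM(\delta)$ fails to be Hurwitz for some $\delta$.
\item[ii)] $\gamma_\sigma^\tv(c)$ is the supremum of the $L_\sigma$-gain over piecewise continuous signals $\delta(\cdot)$ with values in $\deltab$. It is $+\infty$ unless (\ref{eq:sys}) is exponentially stable uniformly in these signals.
\item[iii)] $\gamma_\sigma^\lp(c)$ is the infimum of the $\gamma$ for which the $L_\sigma$ test is feasible.
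\end{enumerate}
The \emph{stability margins} $c^\cst$, $c^\tv$ and $c_\sigma^\lp$ are the suprema of the $c$ for which the corresponding quantities are finite.
\end{define}

In the absence of parameters, the $L_\sigma$ test is feasible if and only if the system is stable with $L_\sigma$-gain less than $\gamma$. The $L_1$-gain is then the largest column sum of the static-gain matrix, and the $L_\infty$-gain is its largest row sum \cite[Lemmas 1 and 2]{Briat}. In general, the Lyapunov functions $\sum_i\lambda_i|x_i|$ for $\sigma=1$ and $\max_i|x_i|/\lambda_i$ for $\sigma=\infty$ give the standard inequalities
\begin{equation}\label{eq:chain}
\gamma_\sigma^\cst(c)\le\gamma_\sigma^\tv(c)\le\gamma_\sigma^\lp(c).
\end{equation}

We first check that (\ref{eq:lp}) is the ILC test of \cite[Theorem 2]{Briat}. Write (\ref{eq:sys}) as an LFR
\[
\begin{bmatrix}\dot x\\ z\end{bmatrix}=\mathcal A\begin{bmatrix}x\\ w\end{bmatrix}+\mathcal Bw_0,\qquad
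z_0=\mathcal C\begin{bmatrix}x\\ w\end{bmatrix}+\mathcal Dw_0,\qquad w_0=\Delta(\delta)z_0,
\]
where $\Delta$ is diagonal with entries of the form $(1+\delta_i)/2$. Assume that $(I-\mathcal D\Delta)^{-1}$ is polynomial and that $Z:=(I-\mathcal D\Delta)^{-1}\mathcal C\ge0$ on $\deltab$. This holds when the loop signals are the products of $x$ and $w$ with monomials in the $(1+\delta_i)/2$, as in the polynomial example of \cite{Briat}.

\begin{proposition}\label{prop:ilc}
Let $\lambda>0$, $v^T=[\lambda^T\ \ \one^T]$ and $g^T=[0\ \ \gamma\one^T]$. The following statements are equivalent:
\begin{enumerate}
\item[i)] The inequalities (\ref{eq:lp}) hold on $\deltab$.
\item[ii)] There are polynomial scalings $\varphi_1,\varphi_2$ such that, on $\deltab$,
\[
v^T\mathcal A-g^T+\varphi_1^T\mathcal C<0,\qquad v^T\mathcal B+\varphi_2^T+\varphi_1^T\mathcal D<0,\qquad\varphi_1^T+\varphi_2^T\Delta\ge0.
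\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Statement i) reads $r^T:=v^T(\mathcal A+\mathcal B\Delta Z)-g^T<0$. Assume ii). Multiplying the second inequality by $\Delta Z\ge0$ and adding the first gives $r^T+(\varphi_1^T+\varphi_2^T\Delta)Z<0$, and so $r<0$. Conversely, assume i) and take the polynomials
\[
\varphi_2^T=-(v^T\mathcal B+\eps\one^T)(I-\Delta\mathcal D)^{-1},\qquad\varphi_1^T=-\varphi_2^T\Delta .
\]
The three left-hand sides in ii) become $r^T+\eps\one^T\Delta Z$, $-\eps\one^T$ and $0$. By compactness, ii) holds for small $\eps>0$.
\end{IEEEproof}

The inequalities (\ref{eq:lp}) are strict, so the Handelman relaxations used in \cite{Briat} certify them at some finite order. The conservatism studied here is therefore the part that remains when the degree of the scalings and the order of the relaxation are unrestricted.

\section{Extremal problems for nonnegative polynomials}\label{sec:poly}

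Constant parameters will lead us to compare the maximum of a nonnegative polynomial with a geometric mean of its values. Time-varying parameters will lead to an arithmetic mean.

\subsection{Geometric means}

\begin{define}
For $d\ge1$, let $\theta=0$ if $d$ is even and $\theta=1/d$ if $d$ is odd, and let $b=\sqrt{1-\theta^2}$. Define
\begin{equation}\label{eq:kappa}
\kappa_d=2^{\theta d}\exp\left(\frac{2d}{\pi}\int_0^b\log\left(1+\frac1a\right)\frac{\sqrt{b^2-a^2}}{1-a^2}\,da\right),\qquad\kappa_\db=\prod_{i=1}^N\kappa_{d_i}.
\end{equation}
\end{define}

For even $d$ the integral equals $2G$, where $G=0.91596\ldots$ is Catalan's constant. The first values are $\kappa_1=2$, $\kappa_2\approx10.30$, $\kappa_3\approx29.7$ and $\kappa_4\approx106.2$.

\begin{lemma}\label{lem:geo}
The following statements hold:
\begin{enumerate}
\item[i)] There is a probability measure $\mu$ on $\deltab$ such that
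\begin{equation}\label{eq:geo}
\|p\|\le\kappa_\db\exp\int\log p\,d\mu\qquad\text{for all }p\in\PP_\db.
\end{equation}
\item[ii)] For every $\kappa\in(0,\kappa_\db)$ there are $m\ge1$ and $p_1,\ldots,p_m\in\PP_\db$ such that $\|p_j\|=1$ for all $j$ and $p_1\cdots p_m\le\kappa^{-m}$ on $\deltab$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We take $N=1$ until the last step and call the variable $x$. If $d=1$, then $\|p\|\le p(1)+p(-1)=2p(0)$, which gives i), and the pair $(1\pm x)/2$ gives ii). Let now $d\ge2$, so that $b>0$, and put $J=[-b,b]$.

\textbf{Step 1: a distribution of zeros.}
Let $\tau_0$ be the measure on $J$ with density $\sqrt{b^2-a^2}/(\pi(1-a^2))$. It is familiar from the theory of incomplete polynomials \cite{ST}. Let $\tau$ be the sum of $\tau_0$ and of two atoms of mass $\theta/2$ at $\pm1$. Cauchy's formula gives
\[
\int\frac{d\tau(a)}{\zeta-a}=\frac{\sqrt{\zeta^2-b^2}}{\zeta^2-1},\qquad\zeta\notin J\cup\{-1,1\},
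\]
where the square root behaves as $\zeta$ at infinity. Indeed, the jump of the right-hand side across $J$ gives the density of $\tau_0$, and for $\theta>0$ its residues at $\pm1$ are $\theta/2$. Letting $\zeta\to\infty$ shows that $\tau$ is a probability measure.

The right-hand side has purely imaginary boundary values on $(-b,b)$ and is negative on $(b,1)$. Hence the even function $U(x)=\int\log|x-a|\,d\tau(a)$, which is continuous away from the atoms, is constant on $J$ and decreasing on $(b,1)$. Thus
\begin{equation}\label{eq:U}
U\le U(0)\ \text{ on }[-1,1],\qquad U=U(0)\ \text{ on }J.
\end{equation}
Definition (\ref{eq:kappa}) can be rewritten as
\begin{equation}\label{eq:kU}
\log\kappa_d=d\left(\int\log(1+|a|)\,d\tau(a)-U(0)\right).
\end{equation}

\textbf{Step 2: the measure $\mu$.}
For $a\in\mathbb C$, let $R(a)=\max\{|a-1|,|a+1|\}$, which is the norm of $x\mapsto x-a$ on $[-1,1]$. We have
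\begin{equation}\label{eq:far}
\log R(a)=\int_{\mathbb R}\log|a-iy|\,\frac{dy}{\pi(1+y^2)}.
\end{equation}
For $\operatorname{Re}a>0$, this is Poisson's formula at the point $-1$ for the function $\log|a-\cdot|$ in the left half-plane. The other cases follow by symmetry and monotone convergence.

We use the following property of balayage \cite[Section II.4]{ST}. For $\zeta\in\mathbb C\setminus J$, the harmonic measure $\omega_\zeta$ of $\overline{\mathbb C}\setminus J$ at $\zeta$ is a probability measure on $J$, and
\[
\int\log|a-x|\,d\omega_\zeta(x)\ge\log|a-\zeta|-g_J(\zeta)\qquad\text{for all }a\in\mathbb C,
\]
with equality for $a\in J$. Here $g_J$ is the Green function with pole at infinity, and $g_J(iy)=\operatorname{arcsinh}(|y|/b)$. Define
\[
\mu=\int_{\mathbb R}\omega_{iy}\,\frac{dy}{\pi(1+y^2)},\qquad
\Lambda=\int_{\mathbb R}\frac{g_J(iy)\,dy}{\pi(1+y^2)},\qquad
\psi(a)=\log R(a)-\int\log|a-x|\,d\mu(x).
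\]
Then $\mu$ is a symmetric probability measure on $J$ and $\Lambda$ is finite. From (\ref{eq:far}) and $|a-x|\le R(a)$ we obtain
\begin{equation}\label{eq:psi}
0\le\psi\le\Lambda\ \text{ on }\mathbb C,\qquad\psi=\Lambda\ \text{ on }J.
\end{equation}
For $a\ge1$, the function $\psi(a)=\int\log\left(1+\frac{1+x}{a-x}\right)d\mu(x)$ is nonincreasing. By symmetry, $\psi(a)\le\psi(1)=\psi(-1)$ for all real $a$ with $|a|\ge1$. Moreover, Fubini's theorem together with (\ref{eq:U}), (\ref{eq:kU}) and (\ref{eq:psi}) gives
\begin{equation}\label{eq:dual}
d(1-\theta)\Lambda+d\theta\psi(1)=d\int\psi\,d\tau=d\left(\int\log(1+|a|)\,d\tau(a)-\int U\,d\mu\right)=\log\kappa_d.
\end{equation}

\textbf{Step 3: proof of i).}
Let $p\in\PP_d$ be nonzero, with complex zeros $a_1,\ldots,a_k$, $k\le d$. Bounding each linear factor by its norm gives
\[
\log\|p\|-\int\log p\,d\mu\le\sum_{j=1}^k\psi(a_j).
\]
If $d$ is even, the sum is at most $d\Lambda$. If $d$ is odd, it is at most $(d-1)\Lambda+\psi(1)$. This is clear when $k<d$. When $k=d$, the polynomial has a real zero of odd multiplicity, and this zero lies outside $(-1,1)$ because $p\ge0$ there. For both parities the bound equals $\log\kappa_d$ by (\ref{eq:dual}).

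\textbf{Step 4: proof of ii).}
For $a\in J\setminus\{0\}$ let
\[
p_a(x)=\left(\frac{x-a}{1+|a|}\right)^{d(1-\theta)}\left(\frac{1-x\operatorname{sgn}a}{2}\right)^{d\theta}.
\]
The first exponent is an even integer and the second is $0$ or $1$, so $p_a\in\PP_d$. Both factors attain their maximum $1$ at $x=-\operatorname{sgn}a$, so $\|p_a\|=1$. Let $\tilde\tau=\tau_0/(1-\theta)$, a symmetric probability measure. By (\ref{eq:U}) and (\ref{eq:kU}), for all $x\in[-1,1]$,
\begin{equation}\label{eq:cont}
\int\log p_a(x)\,d\tilde\tau(a)=d\left(U(x)-\int\log(1+|a|)\,d\tau(a)\right)\le-\log\kappa_d.
\end{equation}
Choose lists of $m$ points of $J\setminus\{0\}$ whose empirical measures $\tau^{(m)}$ converge weakly to $\tilde\tau$. Let $x_m$ maximize $\int\log p_a(x)\,d\tau^{(m)}(a)$ over $[-1,1]$, and pass to a subsequence with $x_m\to x_*$. For fixed $T$, the function $\max\{\log p_a(x),-T\}$ is bounded, continuous in $a\ne0$, and continuous in $x$ uniformly in $a$. Therefore
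\[
\limsup_m\int\log p_a(x_m)\,d\tau^{(m)}(a)\le\int\max\{\log p_a(x_*),-T\}\,d\tilde\tau(a).
\]
Letting $T\to\infty$ and using (\ref{eq:cont}) shows that one of the lists satisfies ii).

\textbf{Step 5: several parameters.}
For i), take the product of the one-dimensional measures and apply the one-dimensional inequality to one variable at a time. For ii), take one list for each variable and form all products containing one member of each list. The geometric mean of the new list is the product of the geometric means of the original lists.
\end{IEEEproof}

\subsection{Arithmetic means}

\begin{define}
Let $\mathcal S_d=\{p\in\PP_d:\|p\|=1\}$. Define
\begin{equation}\label{eq:nu}
\frac1{\nu_d}=\max_\mu\min_{p\in\mathcal S_d}\int p\,d\mu,\qquad\nu_\db=\prod_{i=1}^N\nu_{d_i},
\end{equation}
where $\mu$ ranges over the probability measures on $[-1,1]$.
\end{define}

\begin{lemma}\label{lem:ari}
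The following statements hold:
\begin{enumerate}
\item[i)] There is a finitely supported probability measure $\mu$ on $\deltab$ such that $\|p\|\le\nu_\db\int p\,d\mu$ for all $p\in\PP_\db$.
\item[ii)] There are $q_1,\ldots,q_m\in\PP_\db$ such that $\sum_j\|q_j\|=1$ and $\sum_jq_j\le1/\nu_\db$ on $\deltab$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $N=1$. The integral in (\ref{eq:nu}) depends only on the first $d$ moments of $\mu$. These range over the convex hull of a compact curve, so the maximum is attained by a finitely supported measure. It is positive by Lemma \ref{lem:geo} and Jensen's inequality. This proves i).

The convex hull of $\mathcal S_d$ is compact, and the minimax theorem gives $1/\nu_d=\min\{\|P\|:P\in\operatorname{conv}\mathcal S_d\}$. Write a minimizer as a convex combination $\sum_j\pi_jp_j$ of members of $\mathcal S_d$ and put $q_j=\pi_jp_j$. This proves ii). For $N>1$, take products as in Step 5 above.
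\end{IEEEproof}

\begin{proposition}\label{prop:nu}
We have $\nu_1=2$ and $\nu_2=(3+\sqrt5)/2$. For all integers $d,k\ge1$,
\[
\lfloor d/2\rfloor+1\le\nu_d\le\min\left\{d+1,\ \left(1+\frac3k\right)\frac{d+3k-1}2\right\}.
\]
In particular, $\nu_d=d/2+O(\sqrt d)$.
\end{proposition}
\begin{IEEEproof}
Let $m=\lfloor d/2\rfloor$ and let $\mu$ be optimal in (\ref{eq:nu}). The form $\int q^2d\mu$ is positive definite on polynomials of degree at most $m$. Let $u_0,\ldots,u_m$ be an orthonormal basis. The function $K=\sum_ju_j^2$ has mean $m+1$, so $K(\xi)\ge m+1$ for some $\xi\in[-1,1]$. The polynomial $p=(\sum_ju_j(\xi)u_j)^2$ satisfies $p(\xi)=K(\xi)\int p\,d\mu$, which gives the lower bound.

Let $\omega$ be the arcsine distribution on $[-1,1]$ and $p\in\PP_d$. By the Fej\'er--Riesz theorem, $p(\cos t)=|\sum_{j=0}^d\beta_je^{ijt}|^2$ with real $\beta_j$, and $\int p\,d\omega=\sum_j\beta_j^2$. Since $p(\cos t)=\max_\phi(\sum_j\beta_j\cos(jt+\phi))^2$, the Cauchy--Schwarz inequality gives
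\begin{equation}\label{eq:fr}
p(\cos t)\le\frac{d+1+|\sum_{j=0}^de^{2ijt}|}2\int p\,d\omega\le\frac{d+1+\min\{d+1,1/|\sin t|\}}2\int p\,d\omega.
\end{equation}
Hence $\nu_d\le d+1$. Next, define the polynomial $u$ of degree $2k-2$ by
\[
u(\cos t)=1+3\left(\frac{\sin kt}{k\sin t}\right)^2.
\]
It satisfies $\int u\,d\omega=1+3/k$ and $u\ge1$. When $|\sin t|\le1/k$, it satisfies $u(\cos t)\ge1+12/\pi^2>2$. Applying (\ref{eq:fr}) to $pu\in\PP_{d+2k-2}$, separately for $|\sin t|\le1/k$ and $|\sin t|>1/k$, gives $\|p\|\le\frac12(d+3k-1)\int pu\,d\omega$. Normalizing $u\,d\omega$ gives the second upper bound, and $k=\lceil\sqrt d\rceil$ gives the asymptotics.

For the exact values, note that $\nu_d\ge\sum_j\|q_j\|/\|\sum_jq_j\|$ for any nonzero $q_j\in\PP_d$. The pair $1\pm x$ gives $\nu_1\ge2$. Let $s=(\sqrt5-1)/2$. The polynomials
\begin{equation}\label{eq:gold}
(x-s)^2,\qquad(x+s)^2,\qquad2(1-x^2)
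\end{equation}
sum to $2(1+s^2)$ and their norms sum to $2(1+s^{-2})$, so $\nu_2\ge s^{-2}=(3+\sqrt5)/2$. Conversely, the cone $\PP_2$ is generated by $1-x^2$ and the squares of affine functions. For the uniform measure on $\{\pm\sqrt s\}$, the ratio $\|p\|/\int p\,d\mu$ equals $1/(1-s)=s^{-2}$ for the former and is at most $1+1/s=s^{-2}$ for the latter.
\end{IEEEproof}

\section{Conservatism of robust stability and performance analysis}\label{sec:main}

\subsection{Dimension-free guarantees}

The next result reverses the inequalities (\ref{eq:chain}) at the price of an inflation.

\begin{theorem}\label{th:upper}
For every system (\ref{eq:sys}) with entries in $\PP_\db$, every $c>0$ and $\sigma\in\{1,\infty\}$,
\begin{equation}\label{eq:main}
\gamma_\sigma^\lp(c)\le\gamma_\sigma^\cst(\kappa_\db c)\qquad\text{and}\qquad\gamma_\sigma^\lp(c)\le\gamma_\sigma^\tv(\nu_\db c).
\end{equation}
In particular, $c_\sigma^\lp\le c^\tv\le c^\cst\le\kappa_\db c_\sigma^\lp$ and $c^\tv\le\nu_\db c_\sigma^\lp$.
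\end{theorem}
\begin{IEEEproof}
Absorbing $c$ into the matrices, we may assume that $c=1$.

\textbf{Constant parameters.}
Transposition exchanges the two gains of a time-invariant system and the two tests, so it suffices to treat $\sigma=1$. Write $\kappa=\kappa_\db$ and let $\gamma>\gamma_1^\cst(\kappa)$. The Metzler matrix $-D+\kappa M(\delta)$ is Hurwitz on $\deltab$, so $(D-\kappa M(\delta))^{-1}\ge0$. For $\eps>0$, the vector
\[
\ell(\delta)^T=\left(\kappa\one^TC(\delta)+\eps\one^T\right)(D-\kappa M(\delta))^{-1}
\]
is therefore positive and continuous. For small $\eps$ it satisfies, on $\deltab$,
\begin{equation}\label{eq:pd}
\kappa\left(\ell^TM+\one^TC\right)<\ell^TD,\qquad\kappa\left(\ell^TE+\one^TF\right)<\gamma\one^T.
\end{equation}
The first inequality holds by the definition of $\ell$. The left-hand side of the second converges uniformly, as $\eps\to0$, to the column sums of the static-gain matrix at inflation $\kappa$.

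Let $\mu$ be as in Lemma \ref{lem:geo}, and write $\GM(f)=\exp\int\log f\,d\mu$. The map $\GM$ is multiplicative. If continuous functions $f_k\ge0$ and $h$ satisfy $\sum_kf_k<h$ on $\deltab$, then Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_k\GM(f_k)=\GM(h)\sum_k\GM(f_k/h)\le\GM(h)\int\frac{\sum_kf_k}h\,d\mu<\GM(h).
\end{equation}
Define the constant vector $\lambda>0$ by $\lambda_i=\GM(\ell_i)$. By (\ref{eq:geo}), (\ref{eq:pd}) and (\ref{eq:jensen}), for each column $j$,
\begin{align*}
\sum_i\lambda_i\|M_{ij}\|+\sum_k\|C_{kj}\|&\le\sum_i\GM(\kappa\ell_iM_{ij})+\sum_k\GM(\kappa C_{kj})<\lambda_jD_{jj},\\
\sum_i\lambda_i\|E_{ij}\|+\sum_k\|F_{kj}\|&\le\sum_i\GM(\kappa\ell_iE_{ij})+\sum_k\GM(\kappa F_{kj})<\gamma.
\end{align*}
Thus $\lambda$ satisfies (\ref{eq:lp}).

\textbf{Time-varying parameters.}
Write $\nu=\nu_\db$ and let $\gamma>\gamma_\sigma^\tv(\nu)$. Let $\mu$ be as in Lemma \ref{lem:ari}. Drive the system at inflation $\nu$ by a periodic piecewise constant signal that spends at each atom of $\mu$ a fraction of the period equal to its mass. As the period tends to zero, the system matrices converge weak-$*$ in $L_\infty$ to their $\mu$-averages. By Gronwall's inequality, for a fixed initial state and input, the state converges uniformly on bounded intervals to that of the averaged system. The output converges weakly on those intervals.

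The uniform exponential bound passes to the limit, and so does the gain bound, by weak lower semicontinuity of norms. The averaged system is thus a stable time-invariant positive system with $L_\sigma$-gain less than $\gamma$, and it satisfies the $L_\sigma$ test for some $\lambda>0$. By Lemma \ref{lem:ari}, $M(\delta)\le\nu\int M\,d\mu$ on $\deltab$, and likewise for $E,C,F$. The same $\lambda$ therefore satisfies the test for the original system.
\end{IEEEproof}

\begin{remark}
The polynomial inequalities are applied entry by entry. If each entry involves at most $s$ parameters, with degree at most $d$ in each, then the product measures give (\ref{eq:main}) with the factors $\kappa_d^s$ and $\nu_d^s$, whatever the total number of parameters.
\end{remark}

The guarantee carries over to the state-feedback design method of \cite{Briat}. Consider the plant $\dot x=Ax+Bu+Ew$, $z=Cx+Hu+Fw$, whose matrices are polynomials of degree at most $d_i$ in $\delta_i$.

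\begin{corollary}
Suppose that, for some constant gain $K$, the closed loop with $u=Kx$ has the form (\ref{eq:sys}) with $c=1$ and satisfies $\gamma_\infty^\cst(\kappa_\db)<\gamma$. Then there exist $\lambda>0$ and a matrix $Y$ such that, on $\deltab$, the matrix $A\diag(\lambda)+BY$ is Metzler, $C\diag(\lambda)+HY\ge0$, and
\[
A\lambda+BY\one+E\one<0,\qquad C\lambda+HY\one+F\one<\gamma\one.
\]
\end{corollary}
\begin{IEEEproof}
Apply Theorem \ref{th:upper} to the closed loop and take $Y=K\diag(\lambda)$.
\end{IEEEproof}

\subsection{Sharpness for constant parameters}

One family of systems shows that $\kappa_\db$ is optimal for the test, for parameter-dependent Lyapunov functions of sublinear degree, and for the passage from frozen to slowly varying parameters.

\begin{theorem}\label{th:lower}
Let $1<\kappa<\kappa_\db$. There is $\eta>0$, depending only on $\kappa$ and $\db$, such that for every sufficiently large $n$ there is an $n\times n$ matrix $M$ with entries in $\PP_\db$ for which the following statements hold:
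\begin{enumerate}
\item[i)] The matrix $-I+\kappa M(\delta)$ is Hurwitz for all $\delta\in\deltab$.
\item[ii)] No polynomial vector $\lambda(\delta)$ that is positive on $\deltab$ and has degree at most $\eta n$ in each parameter satisfies $\lambda^T(-I+M)\le0$ on $\deltab$. The same is true of $(-I+M)\lambda\le0$.
\item[iii)] There is a periodic Lipschitz signal $\delta(\cdot)$ in $\deltab$, with $|\dot\delta_i|\le1/(\eta n)$ for all $i$, for which $\dot x=(-I+M(\delta(t)))x$ has an exponentially growing solution.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Choose $\kappa'\in(\kappa,\kappa_\db)$, and let $p_1,\ldots,p_m$ be given by Lemma \ref{lem:geo}-ii) for $\kappa'$. Choose points $\xi_j\in\deltab$ with $p_j(\xi_j)=1$, and numbers $\alpha>1$ and $\eps>0$ with $\alpha\kappa<(\kappa')^{1-2\eps}$. None of these depends on $n$.

Split $\{1,\ldots,n\}$ into $m$ consecutive blocks of lengths $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Let $s_j$ be the first index of block $j$, and put $s_{m+1}=n+1$ and $L=\lfloor(1-\eps)n/m\rfloor$. Set $f_l=p_j$ for the first $L$ indices $l$ of block $j$, and $f_l=1$ for the remaining ones. With indices taken modulo $n$, define the weighted cycle
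\[
M(\delta)e_l=\alpha f_l(\delta)e_{l+1}.
\]

\textbf{Proof of i).}
For large $n$ we have $mL/n\ge1-2\eps$. Hence
\[
\rho(M(\delta))=\alpha\left(p_1(\delta)\cdots p_m(\delta)\right)^{L/n}\le\alpha(\kappa')^{-(1-2\eps)}<1/\kappa.
\]

\textbf{Proof of ii).}
Choose boxes $B_j\subset\deltab$ with nonempty interior on which $p_j\ge\alpha^{-1/2}$. Chebyshev's bound on the growth of a polynomial outside an interval, applied to each variable in turn, gives a number $Q>1$, depending only on these boxes, such that
\[
\|q\|\le Q^k\max_{B_j}|q|
\]
for every polynomial $q$ of degree at most $k$ in each variable.

Suppose that $\lambda>0$ has degree at most $k$ in each variable and that $\lambda^TM\le\lambda^T$ on $\deltab$. This means $\lambda_l\ge\alpha f_l\lambda_{l+1}$ for all $l$. Chaining these inequalities along block $j$ gives $\lambda_{s_j}\ge\alpha^{s_{j+1}-s_j}p_j^L\lambda_{s_{j+1}}$. Maximizing over $B_j$, we get
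\[
\|\lambda_{s_j}\|\ge\alpha^{s_{j+1}-s_j-L/2}\,Q^{-k}\,\|\lambda_{s_{j+1}}\|.
\]
The norms cancel in the product over $j$. Since $mL\le n$, we obtain $1\ge\alpha^{n/2}Q^{-mk}$, that is,
\[
k\ge\frac{\log\alpha}{2m\log Q}\,n.
\]
The inequality $M\lambda\le\lambda$ means $\lambda_{l+1}\ge\alpha f_l\lambda_l$. The same argument applies with the two ends of each block exchanged.

\textbf{Proof of iii).}
The signal is chosen to follow a pulse that travels around the cycle. Put $h=\eps n/(4m)$. Let $\delta(\cdot)$ have period $n$, be equal to $\xi_j$ on $[s_j-h,\,s_j+L-1+h]$, and be affine between consecutive such intervals. The gaps between the intervals have length at least $\eps n/(2m)$, so $|\dot\delta_i|\le4m/(\eps n)$.

Let $\Phi\ge0$ be the transition matrix from time $0$ to time $n$. All terms of the Peano--Baker series of $e^n\Phi$ are nonnegative. Keeping only the term of order $n$ gives
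\[
\Phi_{11}\ge e^{-n}\alpha^n\int_{0<t_1<\cdots<t_n<n}\prod_{l=1}^nf_l(\delta(t_l))\,dt
=\alpha^n\,\frac{e^{-n}n^n}{n!}\;\mathbb E\prod_{l=1}^nf_l(\delta(T_l)),
\]
where $T_1<\cdots<T_n$ are the order statistics of $n$ independent uniform points of $[0,n]$. The product equals $1$ whenever $|T_l-l|\le h$ for all $l$. As $h/n$ is a positive constant, the probability of this event tends to $1$ by the Glivenko--Cantelli theorem. Stirling's formula gives $\Phi_{11}\ge(1-o(1))\alpha^n/\sqrt{2\pi n}$, which exceeds $1$ for large $n$. Since $(\Phi^k)_{11}\ge\Phi_{11}^k$, the solution starting at $e_1$ grows exponentially.

Any positive $\eta<\min\{\log\alpha/(2m\log Q),\,\eps/(4m)\}$ has the required properties.
\end{IEEEproof}

For these systems $\gamma_\sigma^\cst(\kappa)$ is finite while $\gamma_\sigma^\lp(1)$ is infinite, so $\kappa_\db$ cannot be lowered in (\ref{eq:main}). By (\ref{eq:chain}) and Theorem \ref{th:upper}, if $-D+\kappa_\db M(\delta)$ is Hurwitz on $\deltab$, then $\dot x=(-D+M(\delta(t)))x$ is stable under arbitrarily fast variations. By iii), any smaller factor fails in some dimension, even under a prescribed positive bound on the rate of variation.

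\begin{remark}
The linear order of the degree in ii) is optimal. If $A(\delta)=-D+M(\delta)$ is Hurwitz on $\deltab$, then $\det(-A)>0$ and $(-A)^{-1}\ge0$. The vector $\lambda^T=\one^T\operatorname{adj}(-A)$ is therefore positive, and $\lambda^TA=-\det(-A)\one^T<0$. Its degree in $\delta_i$ is at most $(n-1)d_i$.
\end{remark}

\subsection{Sharpness for time-varying parameters}

\begin{theorem}\label{th:tv}
For every $\db$ there is a matrix $M$ with entries in $\PP_\db$ such that, with $D=I$, we have $c^\tv=\nu_\db$ and $c_1^\lp=c_\infty^\lp=1$. Hence $\nu_\db$ cannot be lowered in (\ref{eq:main}).
\end{theorem}
\begin{IEEEproof}
Let $q=(q_1,\ldots,q_m)^T$ be given by Lemma \ref{lem:ari}-ii), and let $M$ be block diagonal with blocks $\one q^T$ and $q\one^T$. The row sums of the first block and the column sums of the second are at most $1/\nu_\db$. For $c<\nu_\db$, the $\infty$-norm of the first part of the state and the $1$-norm of the second part therefore decay at rate at least $1-c/\nu_\db$, for every signal. Thus $c^\tv\ge\nu_\db$.

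If the $L_1$ test is feasible at $c$, the part $\lambda'$ of $\lambda$ belonging to the first block satisfies $c(\one^T\lambda')\|q_j\|<\lambda'_j$ for all $j$. Summing over $j$ gives $c<1$. The second block gives the same conclusion for the $L_\infty$ test. Thus $c_\sigma^\lp\le1$, and the inequality $c^\tv\le\nu_\db c_\sigma^\lp$ of Theorem \ref{th:upper} forces equality throughout.
\end{IEEEproof}

\section{Affine dependence and computational complexity}\label{sec:aff}

When the entries are affine in $\delta$, the test is a linear program of polynomial size, since the maximum of $a_0+a^T\delta$ over $\deltab$ is $a_0+\sum_i|a_i|$. Deciding the stability of a general matrix polytope is NP-hard \cite{GO}. For positive systems we find the exact threshold of approximability, and the test attains it.

We use the following case of the main theorem of \cite{Chan}, applied to the Hadamard predicate. An instance of Max-$k$-CSP is a list of constraints, each involving at most $k$ Boolean variables. Its value is the largest fraction of constraints that can be satisfied simultaneously. \emph{For every fixed $k=2^r-1\ge3$ and $\eps\in(0,1/4)$, it is NP-hard to distinguish instances of value at least $1-\eps$ from instances of value at most $(k+1)2^{-k}+\eps$.} The idea of encoding clauses as paths of nonnegative matrices goes back to \cite{TB}.

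\begin{theorem}\label{th:aff}
Consider systems (\ref{eq:sys}) whose entries are affine in $\delta$, with $n$ and $N$ arbitrary. The following statements hold:
\begin{enumerate}
\item[i)] For all $c>0$ and $\sigma\in\{1,\infty\}$ we have $\gamma_\sigma^\lp(c)\le\gamma_\sigma^\cst(2c)$, and the factor $2$ cannot be lowered.
\item[ii)] For each fixed $\kappa\in(1,2)$, given $M$ with rational coefficients, it is NP-hard to distinguish the case where $-I+\kappa M(\delta)$ is Hurwitz for all $\delta\in\deltab$ from the case where $-I+M(\delta)$ is not Hurwitz for some $\delta\in\deltab$. This is so even if each entry depends on at most one parameter.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textbf{Proof of i).}
A nonnegative affine function on $\deltab$ satisfies $p(\delta)=2p(0)-p(-\delta)\le2p(0)$. The first part of the proof of Theorem \ref{th:upper} therefore applies with $\kappa=2$ and the unit mass at $0$. Optimality is the case $N=d=1$ of Theorem \ref{th:lower}.

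\textbf{Proof of ii).}
Take an instance of Max-$k$-CSP with $m$ constraints on variables $y\in\{-1,1\}^N$. We build a weighted directed graph with one distinguished node. For each constraint, and each satisfying assignment $(y_i)$ of the distinct variables that occur in it, attach to that node a cycle of length $k$ whose other $k-1$ nodes are new. Give one edge of the cycle the weight $(1+y_i\delta_i)/2$ for each variable $i$ of the constraint, and give any remaining edges the weight $1$. Then multiply the weight of the first edge by $1/m$. For fixed $k$, the weighted adjacency matrix $M_0(\delta)$ has polynomial size.

The attached cycles are the only simple cycles of the graph, and any two of them meet. Hence $\det(\zeta I-M_0(\delta))=\zeta^{n-k}(\zeta^k-P(\delta))$, where $P$ is the sum over these cycles of the products of their edge weights. The polynomial $P$ is affine in each variable, so it attains its maximum at a vertex of $\deltab$. At a vertex it equals the fraction of satisfied constraints. Therefore $\max_{\deltab}\rho(M_0)^k$ is the value of the instance.

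Chan's theorem with $\eps=2^{-k}$ now shows that it is NP-hard to distinguish
\[
\max_{\deltab}\rho(M_0)\ge2^{-1/k}\qquad\text{from}\qquad\max_{\deltab}\rho(M_0)\le\tfrac12(k+2)^{1/k}.
\]
Since $\kappa<2$, for large $k$ there is a rational number $\beta$ with $2^{1/k}\le\beta<2\kappa^{-1}(k+2)^{-1/k}$. Take $M=\beta M_0$, and recall that for $X\ge0$ the matrix $-I+X$ is Hurwitz if and only if $\rho(X)<1$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

In all examples $N=1$ and $D=I$.

\subsection{A cycle with quadratic couplings}

Let $a_l=\cos((2l-1)\pi/(2n))$, $l=1,\ldots,n$, be the zeros of the Chebyshev polynomial of degree $n$, and let
\[
M(\delta)e_l=\left(\frac{\delta-a_l}{1+|a_l|}\right)^2e_{l+1},
\]
with indices modulo $n$. Each weight has maximum $1$, so $c_1^\lp=c_\infty^\lp=1$. Since $\|\prod_l(\delta-a_l)\|=2^{1-n}$,
\[
c^\cst=\left(2^{n-1}\prod_{l=1}^n(1+|a_l|)\right)^{2/n}.
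\]
For $n=2,4,8$ this is approximately $5.83$, $7.52$ and $8.74$, and the limit is $\kappa_2\approx10.30$. A large part of the worst-case gap thus appears with few states.

\subsection{A three-state system attaining the time-varying constant}

Let $M=\one q^T$, where $q$ consists of the three polynomials (\ref{eq:gold}). All row sums equal $2(1+s^2)$, so $c^\tv=c^\cst=1/(2(1+s^2))$. As in the proof of Theorem \ref{th:tv}, $c_1^\lp=1/\sum_j\|q_j\|=1/(2(1+s^{-2}))$. The ratio $c^\tv/c_1^\lp$ is exactly $\nu_2\approx2.618$.

\subsection{Rational dependence}

Polynomial dependence cannot be replaced by rational dependence of bounded degree. For $\eps>0$, let
\[
M(\delta)=\begin{bmatrix}0&\dfrac{\eps}{1+\eps+\delta}\\[2mm]\dfrac{\eps}{1+\eps-\delta}&0\end{bmatrix}.
\]
Both weights have maximum $1$, so $c_\sigma^\lp=1$. Their product has maximum $\eps/(2+\eps)$, so $c^\cst=\sqrt{1+2/\eps}$, which is unbounded as $\eps\to0$. Moving the denominators to the diagonal gives an affine system with the same margins. It is therefore also essential that the part $D$ that is not inflated be independent of the parameters.

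\section{Conclusion}

For positive systems with a fixed diagonal decay term and polynomial couplings on a box, the conservatism of the linear copositive test is bounded independently of the number of states. Its worst-case value is $\kappa_\db$ for constant parameters and $\nu_\db$ for arbitrarily time-varying ones. The first grows exponentially with each degree and the second linearly. Improving the first by polynomially parameter-dependent linear copositive Lyapunov functions requires a degree proportional to the number of states. In the affine case, improving it by any algorithm is NP-hard. We have not determined the best factor achievable in polynomial time for higher degrees and a growing number of parameters.

\begin{thebibliography}{99}

\bibitem{Briat} C. Briat, ``Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization,'' \emph{Int. J. Robust Nonlinear Control}, vol. 23, no. 17, 2013. Numbering refers to arXiv:1204.3554.

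\bibitem{Ebihara} Y. Ebihara, D. Peaucelle, and D. Arzelier, ``$L_1$ gain analysis of linear positive systems and its application,'' in \emph{Proc. 50th IEEE Conf. Decision and Control}, 2011.

\bibitem{Rantzer} A. Rantzer, ``Scalable control of positive systems,'' \emph{European J. Control}, vol. 24, 2015.

\bibitem{Colombino} M. Colombino and R. S. Smith, ``A convex characterization of robust stability for positive and positively dominated linear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 61, 2016.

\bibitem{Knorn} F. Knorn, O. Mason, and R. Shorten, ``On linear co-positive Lyapunov functions for sets of linear positive systems,'' \emph{Automatica}, vol. 45, 2009.

\bibitem{Fornasini} E. Fornasini and M. E. Valcher, ``Linear copositive Lyapunov functions for continuous-time positive switched systems,'' \emph{IEEE Trans. Automat. Control}, vol. 55, 2010.

\bibitem{BN} V. D. Blondel and Yu. Nesterov, ``Computationally efficient approximations of the joint spectral radius,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 27, 2005.

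\bibitem{BTN} A. Ben-Tal and A. Nemirovski, ``On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty,'' \emph{SIAM J. Optim.}, vol. 12, 2002.

\bibitem{Bliman} P.-A. Bliman, ``A convex approach to robust stability for linear systems with uncertain scalar parameters,'' \emph{SIAM J. Control Optim.}, vol. 42, 2004.

\bibitem{Kingman} J. F. C. Kingman, ``A convexity property of positive matrices,'' \emph{Quart. J. Math.}, vol. 12, 1961.

\bibitem{Borwein} P. B. Borwein, ``Exact inequalities for the norms of factors of polynomials,'' \emph{Canad. J. Math.}, vol. 46, 1994.

\bibitem{Pritsker} I. E. Pritsker, ``Products of polynomials in uniform norms,'' \emph{Trans. Amer. Math. Soc.}, vol. 353, pp. 3971--3993, 2001.

\bibitem{Chan} S. O. Chan, ``Approximation resistance from pairwise-independent subgroups,'' \emph{J. ACM}, vol. 63, no. 3, 2016.

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

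\bibitem{GO} L. Gurvits and A. Olshevsky, ``On the NP-hardness of checking matrix polytope stability and continuous-time switching stability,'' \emph{IEEE Trans. Automat. Control}, vol. 54, 2009.

\bibitem{TB} J. N. Tsitsiklis and V. D. Blondel, ``The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate,'' \emph{Math. Control Signals Systems}, vol. 10, 1997.

\end{thebibliography}

\end{document}
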